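# A BACKWARD ERROR TRANSFER THEOREM FOR MATRIX-FREE SQP METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that sequential quadratic programming (SQP) methods designed for exact linear system solves can use iterative solvers with no change to the method or to its convergence proof. We consider any deterministic method that accesses an equality constrained problem in Hilbert space through values, gradients, derivative-vector products, and solves with invertible augmented or KKT systems. An algorithm placed between the method and the problem replaces each exact solve by at most three inexact ones. It adjusts the answers so that the entire run is an exact run on one nearby smooth problem. The bound on the distance between the problems is independent of the dimension and of the length of the run. Suppose that the data are bounded with bounded Lipschitz derivatives through order two, that the Jacobian is uniformly surjective, and that the solver tolerance is a sufficiently small multiple of the squared KKT residual. Then the two problems have the same KKT points, the same Hessians at these points, and comparable KKT residuals everywhere. Hence convergence, complexity, and local rate results that hold for all nearby problems carry over. The construction assumes exact arithmetic and known bounds on problem constants. It needs additional products with stored vectors, at worst quadratically many in the length of the run.

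**Key words.** sequential quadratic programming, matrix free, inexact linear system solvers, backward error, saddle-point systems, worst-case complexity

**AMS subject classifications.** 90C55, 65K05, 65F10, 65G50

## 1. Introduction.

Sequential quadratic programming (SQP) methods are built from linear systems that contain the constraint Jacobian. Their classical theory, e.g., [5, 7], relies on exact information about its null space. In large applications the Jacobian is available only through products with vectors, and an iterative solver has to be used. The vectors that such a solver returns are inaccurate. They are also inconsistent with one another, in the sense that there is usually no Jacobian for which all of them are correct. Orthogonality relations, short recurrences, and the decrease estimates that rest on them are then lost.

The established remedy is to redesign one method at a time and to repeat its analysis; see [2, 10, 11] and the recent complexity results [16, 18]. Heinkenschloss and Ridzal [10] do this for a composite-step trust-region method. They change the predicted reduction, the conjugate gradient iteration, and the step computation, and they obtain first-order global convergence. They also report that a conventional code in which GMRES simply replaces the direct solver fails on their example for every tested tolerance of $10^{-6}$ or more. Stronger guarantees, such as the second-order complexity bounds in [8], still assume that tangential steps lie exactly in the null space.

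In this paper we show that the redesign can be avoided. We leave the optimization method untouched and control the answers that it receives. Each solver error is absorbed into a small smooth perturbation of the problem, chosen so that all earlier answers remain correct. We prove the following.

- The whole run, finite or infinite, is an exact run on a single perturbed problem. The perturbation and its derivatives obey bounds that depend on neither the number of solves nor the dimension (Theorem 3.2).
- Assume the smoothness, boundedness, and surjectivity conditions of [10]. If the tolerances are tied to the square of the KKT residual, the perturbed problem has the same KKT points as the original one, with the same multipliers and Hessians (Theorem 3.3). Deterministic guarantees for the exact method on a neighborhood of the problem then hold for the inexact run (Corollary 3.4).
- Under the same assumptions, an exact augmented solve is replaced by a number of Jacobian products that is logarithmic in the KKT residual, plus products with vectors stored at nearby points (Theorem 5.1). The logarithm is necessary for procedures that work in the span of their products (Proposition 5.3).

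This generality has a price. Our tolerances depend on bounds for the problem, whereas those in [10] do not, and they are tighter than a particular method may need. We store a bounded number of vectors per request, and we disregard rounding errors.

Our starting point is an observation in [10, section 4.2]. During one conjugate gradient run, the nonlinear inexact projection agrees with some linear operator. That operator need not be a projection or self-adjoint. Its error bound [10, Theorem B.1] grows linearly with the iteration count and needs an additional near-orthogonality hypothesis. With our algorithm the operator is an orthogonal projection, and its error does not grow (Corollary 4.6).

The closest result in spirit is the transfer theorem of Kerger, Molinaro, Jiang, and Basu [13] for convex optimization with inexact values and gradients. The idea of editing answers online so that a black-box method sees a nearby instance is theirs. After $T$ queries their additional error is proportional to $T$, and in the smooth case the smoothness constant is multiplied by a factor of order $\sqrt{dT}$ in dimension $d$. Our oracle is different, since products are exact and residuals can be computed. We use this to treat nonconvex problems, to remove both dependences, and to preserve the solutions.

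Backward errors for linear systems are classical [1, 12, 17]. For augmented systems the structured backward error of a given vector can be much larger than the unstructured one [14], which is why we modify the computed solution. Inexact Newton steps [4] can be read one at a time as steps with perturbed Jacobians [3]. Greenbaum [9] interprets a perturbed Lanczos run as an exact run on a larger matrix. We also borrow perturbations orthogonal to the past from resisting oracle arguments [15], and cutoffs that shrink near a closed set from Whitney [19].

Section 2 describes the class of methods. Section 3 states the algorithm and the main theorems in terms of conditions on a single solve. Section 4 shows how to meet these conditions with an iterative solver. Section 5 bounds the work from above and below. The proof of Theorem 3.2 is in Appendix A.

## 2. SQP methods with exact linear system solves.

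Let $\mathcal X$ and $\mathcal C$ be real Hilbert spaces, identified with their duals, and let $\Omega\subset\mathcal X$ be open and convex. A *problem* is a pair $P=(f,c)$ of twice continuously Fréchet differentiable maps $f:\Omega\to\mathbb R$ and $c:\Omega\to\mathcal C$. It stands for

$$\min\ f(x)\quad\text{s.t.}\quad c(x)=0. \tag{2.1}$$

The Lagrangian is $\mathcal L(x,\lambda)=f(x)+\langle\lambda,c(x)\rangle$. The linear systems of interest have the form

$$Kz=b,\qquad K=\begin{pmatrix}A&B^*\\ B&0\end{pmatrix},\qquad z=\begin{pmatrix}t\\ y\end{pmatrix},\qquad B=c_x(x). \tag{2.2}$$

A *request* at a point $x\in\Omega$ asks for one of the following.

- (R1) The values $f(x)$, $\nabla f(x)$, and $c(x)$.
- (R2) The products $c_x(x)v$, $c_x(x)^*\lambda$, and $\nabla_{xx}\mathcal L(x,\lambda)v$, for given $v$ and $\lambda$.
- (R3) A solution of (2.2) with $A=I$ (the *augmented system*), for given $b$.
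- (R4) A solution of (2.2) with $A=\nabla_{xx}\mathcal L(x,\lambda)+Q$, for given $b$, $\lambda$, and a given bounded self-adjoint operator $Q$.

A *method* is any deterministic rule that chooses the next request, or stops, on the basis of the earlier answers. A run is *exact for* $P$ if every answer satisfies its defining equations for $P$.

Null-space projections, minimum norm steps, least squares multipliers, and second-order corrections are requests of type (R3). Newton and regularized Newton steps are of type (R4). The method may combine them with trust regions, line searches, filters, or projected Krylov iterations in any way.

Fix an integer $p\ge2$. The choice $p=2$ suffices for the usual theories. For two problems let $g=\widetilde P-P=(\tilde f-f,\tilde c-c)$. We denote by $\|g\|_p$ the maximum of the Lipschitz constant of $D^pg$ and the numbers $\sup_\Omega\|D^mg\|$, $0\le m\le p$.

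Several results use the following assumptions, which correspond to those on the problem data in [10].

- (A1) The second derivatives of $f$ and $c$ are Lipschitz continuous on $\Omega$.
- (A2) The maps $f$ and $c$ and their first and second derivatives are bounded on $\Omega$.
- (A3) The operator $c_x(x)$ is surjective, and $(c_x(x)c_x(x)^*)^{-1}$ is bounded on $\Omega$.

Let $G(x)$ be the operator in (2.2) with $A=I$. Under (A2) and (A3) there are $\beta_0,\nu_0\ge1$ with $\|G(x)\|\le\beta_0$ and $\|G(x)^{-1}\|\le\nu_0$ on $\Omega$. The upper left block of $G(x)^{-1}$ is the orthogonal projection $W(x)$ onto $\mathrm{Null}(c_x(x))$. The lower right block is $-(c_x(x)c_x(x)^*)^{-1}$. The *KKT residual*

$$\chi(x)=\|W(x)\nabla f(x)\|+\|c(x)\| \tag{2.3}$$

vanishes exactly at the KKT points. A tilde marks the corresponding quantities for $\widetilde P$.

We write $\Pi_{\mathcal V}$ for the orthogonal projection onto a closed subspace $\mathcal V$, and $uv^*$ for the operator $h\mapsto\langle v,h\rangle u$.

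## 3. SQP methods with inexact linear system solves.

### 3.1. Conditions on a single solve.

For $K$ as in (2.2) let

$$K[E,F]=\begin{pmatrix}A+E&(B+F)^*\\ B+F&0\end{pmatrix}.$$

Let $\mathcal T\subset\mathcal X$ and $\mathcal Y\subset\mathcal C$ be finite-dimensional subspaces. They will contain the vectors involved in earlier answers. Given $b$ and $\eta>0$, we ask for $z$, $E$, and $F$ such that

$$K[E,F]\,z=b, \tag{3.1}$$

$$E=E^*,\qquad E\mathcal T=\{0\},\qquad F\mathcal T=\{0\},\qquad F^*\mathcal Y=\{0\}, \tag{3.2}$$

$$\|E\|,\|F\|\le\eta,\qquad \operatorname{rank}E,\ \operatorname{rank}F\le2,\qquad E=0\ \text{ if } A=I. \tag{3.3}$$

By (3.2), the operators $K[E,F]$ and $K$ agree on $\mathcal T\times\mathcal Y$. Section 4 shows that two inexact solves suffice to meet these conditions when $K$ is invertible. The tolerance does not depend on $\mathcal T$ or $\mathcal Y$.

### 3.2. The algorithm.

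We turn $E$ and $F$ into local perturbations of $f$ and $c$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/16]$ and zero on $[1/4,\infty)$. The radius of a perturbation is governed by a function

$$\omega:\Omega\to[0,1],\qquad |\omega(x)-\omega(x')|\le\|x-x'\|. \tag{3.4}$$

Vectors $v$ or $\lambda$ that do not occur in a request are taken to be zero.

ALGORITHM 3.1. ANSWERING REQUESTS WITH INEXACT SOLVES.

0. Given $\varepsilon\in(0,1]$ and $\omega$ satisfying (3.4). Set $P_0=(f_0,c_0)=P$.
1. For $j=1,2,\dots$, receive a request at a point $x_j$.

   (a) If it has type (R1) or (R2), answer it for $P_{j-1}$. Set $P_j=P_{j-1}$, $\mathcal T_j=\operatorname{span}\{v\}$, and $\mathcal Y_j=\operatorname{span}\{\lambda\}$.

   (b) If it has type (R3) or (R4), let $K_j$ be its operator for $P_{j-1}$, and do the following.

   i. If $\omega(x_j)=0$, terminate. Otherwise choose a power of two $r_j\in[\omega(x_j)/8,\ \omega(x_j)]$.

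   ii. Let $I_j=\{i<j:\|x_i-x_j\|\le r_j\}$, and set
   $$\mathcal T=\sum_{i\in I_j}\big(\mathcal T_i+\operatorname{span}\{x_i-x_j\}\big),\qquad \mathcal Y=\sum_{i\in I_j}\mathcal Y_i .$$

   iii. Compute $z=(t,y)$, $E_j$, and $F_j$ satisfying (3.1)–(3.3) with $K=K_j$ and $\eta=\varepsilon r_j^p$. Answer with $z$.

   iv. With $\phi_j(x)=\varphi(\|x-x_j\|^2/r_j^2)$, define $P_j$ by
   $$f_j(x)=f_{j-1}(x)+\tfrac12\phi_j(x)\langle E_j(x-x_j),x-x_j\rangle,$$
   $$c_j(x)=c_{j-1}(x)+\phi_j(x)F_j(x-x_j).$$

   v. Set $\mathcal T_j=\operatorname{span}\{t\}+\mathrm{Range}(E_j)+\mathrm{Range}(F_j^*)$ and $\mathcal Y_j=\operatorname{span}\{y,\lambda\}+\mathrm{Range}(F_j)$.

The difference $P_j-P$ is an explicit expression in stored vectors. A value or product for $P_j$ therefore costs one value or product for $P$, together with vector operations.

THEOREM 3.2. *Suppose that Algorithm 3.1 answers a finite or infinite sequence of requests, each of which may depend on the earlier answers. Then there is a problem $\widetilde P$ for which all answers are exact. The difference $g=\widetilde P-P$ satisfies*

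$$\|g\|_p\le C_p\,\varepsilon,\qquad \|D^mg(x)\|\le C_p\,\varepsilon\,\omega(x)^{p+1-m}\quad(x\in\Omega,\ 0\le m\le p), \tag{3.5}$$

*where $C_p$ depends only on $p$ and the fixed function $\varphi$. For a sequence of $j$ requests one can take $\widetilde P=P_j$.*

The proof is given in Appendix A. The sizes $\varepsilon r_j^p$ need not be summable, and any number of perturbations may overlap.

### 3.3. Transfer of convergence results.

To preserve the solutions we let the perturbations shrink near them. For a cap $\bar r\in(0,1]$ we take

$$\omega(x)=\min\{\varepsilon\chi(x),\ \bar r\}. \tag{3.6}$$

THEOREM 3.3. *Let $P$ satisfy* (A1)–(A3), *and let $\delta>0$. There is $\varepsilon_0>0$, depending only on $p$, $\delta$, and the bounds in* (A2) *and* (A3), *with the following property. Run any method through Algorithm 3.1 with $\varepsilon\le\varepsilon_0$ and* (3.6). *Assume that its requests are made in $\Omega$ and that $K_j$ is invertible for requests of type* (R4).

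*Then every step of Algorithm 3.1 can be carried out. Either the algorithm terminates at a KKT point of $P$, or the run is a complete exact run of the method on a problem $\widetilde P$ such that*

1. *$\|\widetilde P-P\|_p\le\delta$, and $\widetilde P$ satisfies* (A1)–(A3);
2. *$\frac12\chi(x)\le\tilde\chi(x)\le\frac32\chi(x)$ for all $x\in\Omega$;*
3. *$P$ and $\widetilde P$ have the same KKT points, and at these points they have the same values, first and second derivatives, and multipliers.*

*Proof.* By (A2) the maps $G$, $\nabla f$, and $c$ are Lipschitz continuous. The identity

$$G(x)^{-1}-G(x')^{-1}=G(x)^{-1}\big(G(x')-G(x)\big)G(x')^{-1}$$

shows that $W$, and hence $\chi$, is Lipschitz continuous as well. Thus (3.6) satisfies (3.4) for small $\varepsilon$. We also require $C_p\varepsilon\le\min\{\delta,1/(2\nu_0)\}$.

Let $\widetilde P$ be any problem that satisfies (3.5). Then $\|\widetilde G(x)-G(x)\|\le\|Dg(x)\|\le1/(2\nu_0)$. Consequently

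$$\|\widetilde G(x)\|\le2\beta_0,\qquad \|\widetilde G(x)^{-1}\|\le2\nu_0,\qquad \|\widetilde W(x)-W(x)\|\le2\nu_0^2\|Dg(x)\|. \tag{3.7}$$

By Theorem 3.2 this applies to $P_{j-1}$. Hence $K_j$ is also invertible for requests of type (R3), and Theorem 4.4 below shows that step 1(b)iii can be carried out. Termination in step 1(b)i means that $\chi(x_j)=0$.

If no termination occurs, let $\widetilde P$ be given by Theorem 3.2. Statement 1 follows from (3.5) and (3.7). Furthermore,

$$|\tilde\chi(x)-\chi(x)|\le\big(2\nu_0^2\|\nabla f(x)\|+1\big)\|Dg(x)\|+\|g(x)\|. \tag{3.8}$$

By (3.5), both $\|g(x)\|$ and $\|Dg(x)\|$ are at most $C_p\varepsilon\omega(x)\le C_p\varepsilon^2\chi(x)$. This gives statement 2 for small $\varepsilon$, so the KKT points coincide. At such a point $\omega=0$, and (3.5) shows that $g$, $Dg$, and $D^2g$ vanish there. The multiplier is determined by the first derivatives, which completes statement 3. ∎

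Let $\mathcal N_\delta$ be the set of problems that satisfy (A1)–(A3) and lie within distance $\delta$ of $P$ in the norm $\|\cdot\|_p$.

COROLLARY 3.4. *Suppose that one of the following statements holds for every exact run of a method that stays in $\Omega$, on every problem in $\mathcal N_\delta$.*

- (a) *The KKT residuals of the iterates have limit, or lower limit, zero.*
- (b) *An iterate with KKT residual at most $tol$ is produced within $N(tol)$ requests.*
- (c) *Every limit point of the iterates in $\Omega$ satisfies the second-order necessary conditions.*
- (d) *If the iterates converge to a point of $\Omega$ that satisfies the second-order sufficient conditions, then they converge superlinearly, or quadratically.*

*Then the same statement holds for $P$ and the inexact run of Theorem 3.3, unless that run terminates at a KKT point. In* (b) *the bound becomes $N(tol/2)$.*

*Proof.* The inexact run is an exact run on $\widetilde P\in\mathcal N_\delta$. Use statement 2 of Theorem 3.3 for (a) and (b), and statement 3 for (c) and (d). ∎

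*Remark* 3.5. i. The first $j-1$ answers are exact for $P_{j-1}\in\mathcal N_\delta$. The $j$th request is therefore one that the exact method makes on $P_{j-1}$. If exact runs on $\mathcal N_\delta$ stay in $\Omega$ and request only invertible systems, the corresponding assumptions in Theorem 3.3 hold automatically.

ii. For a randomized method, $\widetilde P$ depends on the random choices. Statements that hold for every realization transfer. We make no claim about bounds in expectation or with high probability.

## 4. Subproblem algorithms and stopping conditions for the linear solver.

We now construct $z$, $E$, and $F$ satisfying (3.1)–(3.3). In sections 4.1–4.3, $K$ is a self-adjoint operator with the block structure (2.2), and

$$\|K\|\le\beta,\qquad\|K^{-1}\|\le\nu,\qquad \beta,\nu\ge1,\qquad\kappa=\beta\nu.$$

An *inexact solve* with right-hand side $w$ and tolerance $\tau$ returns any $z$ with

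$$\|w-Kz\|\le\tau\|w\|. \tag{4.1}$$

Nothing else is assumed about the solver.

Because of (3.2), a perturbation acts only on the components of $t$ and $y$ orthogonal to $\mathcal T$ and $\mathcal Y$. Because of the zero block, a residual in the second equation can be absorbed only through $t$. We first treat the case in which $t$ is far from $\mathcal T$, and then reduce the general case to it.

### 4.1. Absorbing a residual through the primal component.

LEMMA 4.1. *Let $w\ne0$ and $\kappa\tau\le1/12$. Let $z=(t,y)$ satisfy* (4.1) *and*

$$\operatorname{dist}(t,\mathcal T)\ge\|w\|/(2\beta). \tag{4.2}$$

*Then one can compute, with no further solve with $K$, a vector $\bar z$ and operators $E,F$ satisfying* (3.2) *such that*

$$K[E,F]\bar z=w,\qquad\|E\|,\|F\|\le16\beta\kappa\tau,\qquad\operatorname{rank}E\le2,\qquad\operatorname{rank}F\le1.$$

*If $A=I$, one can take $E=0$.*

*Proof.* Scale so that $\|w\|=1$, and enlarge $\mathcal Y$ so that it contains $y$. Write $w=(w_1,w_2)$, $\mathcal Z=\mathcal T\times\mathcal Y$, and $z_*=(t_*,y_*)=K^{-1}w$. Then $\|z_*-z\|\le\nu\tau$.

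i. Let $A=I$. Then $t_*=w_1-B^*y_*$ and $BB^*y_*=Bw_1-w_2$. Let $\bar y\in\mathcal Y$ be the Galerkin solution of the latter equation. It is unique because $B^*$ is injective. Set $\bar t=w_1-B^*\bar y$ and $\bar z=(\bar t,\bar y)$.

The first block equation holds exactly, and $e_2=w_2-B\bar t$ is orthogonal to $\mathcal Y$. Since $\bar y$ minimizes $\|B^*(y_*-\cdot)\|$ over $\mathcal Y$,

$$\|\bar t-t_*\|=\|B^*(y_*-\bar y)\|\le\|B^*(y_*-y)\|=\|(w-Kz)_1-(t_*-t)\|\le2\nu\tau.$$

Hence $\|e_2\|\le2\kappa\tau$ and $\|\bar t-t\|\le3\nu\tau\le1/(4\beta)$. By (4.2), the vector $s=\Pi_{\mathcal T^\perp}\bar t$ has norm at least $1/(4\beta)$. Put

$$F=e_2s^*/\|s\|^2,\qquad E=0.$$

Then (3.2) holds, $F\bar t=e_2$, and $F^*\bar y=0$. Thus $K[0,F]\bar z=w$, and $\|F\|\le8\beta\kappa\tau$.

ii. For general $A$, let $d=\Pi_{K\mathcal Z}(z_*-z)$. This vector is computable, because $\langle z_*-z,Ku\rangle=\langle w-Kz,u\rangle$ for $u\in\mathcal Z$. Set $\bar z=(\bar t,\bar y)=z+d$.

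Both $\|d\|$ and $\|z_*-\bar z\|$ are at most $\nu\tau$. The residual $(e_1,e_2)=K(z_*-\bar z)$ is orthogonal to $\mathcal Z$ and has norm at most $\kappa\tau$. Define $s$ and $F$ as in part i. Again $\|s\|\ge1/(4\beta)$, so $\|F\|\le4\beta\kappa\tau$.

The vector $h=e_1-F^*\bar y$ is orthogonal to $\mathcal T$. Since $F^*y=0$,

$$\|h\|\le\kappa\tau+\|F\|\,\|d\|\le\kappa\tau+4\kappa^2\tau^2\le2\kappa\tau.$$

We use Powell's symmetric rank-two formula (see [6]),

$$E=\frac{hs^*+sh^*}{\|s\|^2}-\frac{\langle h,s\rangle}{\|s\|^4}\,ss^*.$$

It gives $E\mathcal T=\{0\}$, $E\bar t=Es=h$, and $\|E\|\le2\|h\|/\|s\|\le16\beta\kappa\tau$. Finally, $E\bar t+F^*\bar y=e_1$ and $F\bar t=e_2$, so $K[E,F]\bar z=w$. ∎

### 4.2. Splitting a residual.

If (4.2) is not available, we split the residual into three parts. One is removed by a correction, one is absorbed through $y$, and the third is a right-hand side for which (4.2) will be guaranteed.

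LEMMA 4.2. *Let $\mathcal T'\subset\mathcal X$ be finite dimensional, and let $\mathcal M=\mathcal T'\times\mathcal C$. Every $e\in\mathcal X\times\mathcal C$ can be written as*

$$e=Ku+(q,0)+w',\qquad u,w'\in\mathcal M,\quad q\perp\mathcal T', \tag{4.3}$$

*with*

$$\|u\|\le8\nu\|e\|,\qquad\|q\|\le9\kappa\|e\|,\qquad\|\Pi_{\mathcal M}Kw'\|\le\|w'\|/(8\nu). \tag{4.4}$$

*The computation needs the products of $A$ and $B$ with a basis of $\mathcal T'$, and one further product with $K$.*

*Proof.* The compression $K_{\mathcal M}=\Pi_{\mathcal M}K|_{\mathcal M}$ is self-adjoint. It vanishes on $\{0\}\times(B\mathcal T')^\perp$, so it reduces to a finite matrix on $\mathcal T'\times B\mathcal T'$. The stated products determine this matrix.

Write $\Pi_{\mathcal M}e=e'+w'$, where $w'$ is the spectral component of $K_{\mathcal M}$ for the eigenvalues of modulus at most $1/(8\nu)$, including zero. This gives the third bound in (4.4). There is $u\in\mathcal M$ with $K_{\mathcal M}u=e'$ and $\|u\|\le8\nu\|e\|$.

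Now $\Pi_{\mathcal M}(e-Ku-w')=0$. Therefore $e-Ku-w'=\Pi_{\mathcal M^\perp}(e-Ku)$. This vector has the form $(q,0)$ with $q\perp\mathcal T'$, and its norm is at most $(1+8\kappa)\|e\|$. ∎

### 4.3. Computation of an exact answer.

ALGORITHM 4.3. EXACT SOLUTION OF A NEARBY SADDLE-POINT SYSTEM.

0. Given $K$, $b$, $\mathcal T$, $\mathcal Y$, and $\tau$.
1. Let $z_0$ minimize $\|b-Kz_0\|$ over $\mathcal T\times\mathcal Y$, and set $w=b-Kz_0$. If $w=0$, return $(z_0,0,0)$.
2. Compute $z_1=(t_1,y_1)$ with $\|w-Kz_1\|\le\tau\|w\|$.
3. If $\operatorname{dist}(t_1,\mathcal T)\ge\operatorname{dist}(y_1,\mathcal Y)$, apply Lemma 4.1 to $w$ and $z_1$, and return $(z_0+\bar z,E,F)$.
4. Set $\mathcal T'=\mathcal T+\operatorname{span}\{t_1\}$, and split $e=w-Kz_1$ as in (4.3). Set
   $$\hat z=(\hat t,\hat y)=z_0+z_1+u,\qquad v=\Pi_{\mathcal Y^\perp}\hat y,\qquad F'=vq^*/\|v\|^2,\qquad K'=K[0,F'].$$
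   If $w'=0$, return $(\hat z,0,F')$.
5. Compute $z_2$ with $\|w'-K'z_2\|\le\tau\|w'\|$.
6. Apply Lemma 4.1 to $K'$, $w'$, and $z_2$, with the subspaces $\mathcal T'$ and $\mathcal Y'=\mathcal Y+\operatorname{span}\{\hat y\}$. Call the result $(\bar z,E,F'')$. Return $(\hat z+\bar z,E,F'+F'')$.

THEOREM 4.4. *If $\tau\le1/(100\kappa^2)$, then Algorithm 4.3 is well defined for all $b$, $\mathcal T$, and $\mathcal Y$. Its output satisfies* (3.1)–(3.3) *with $\eta=200\beta\kappa\tau$. It uses at most two inexact solves, the products of $K$ with a basis of $\mathcal T\times\mathcal Y$, and a bounded number of further products.*

*Proof.* A return in step 1 needs no argument, so let $w\neq0$.

i. We show that one component of $z_1$ is far from its subspace. Let $\mathcal Z=\mathcal T\times\mathcal Y$. Since $w\perp K\mathcal Z$,

$$(1-\tau)\|w\|^2\le\langle Kz_1,w\rangle=\langle K\Pi_{\mathcal Z^\perp}z_1,w\rangle\le\beta\operatorname{dist}(z_1,\mathcal Z)\,\|w\|.$$

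The larger of the two distances in step 3 is therefore at least $(1-\tau)\|w\|/(\sqrt2\beta)\ge\|w\|/(2\beta)$. If step 3 returns, Lemma 4.1 applies. Since $K[E,F]z_0=Kz_0$, the claim follows in this case.

ii. Otherwise $\operatorname{dist}(y_1,\mathcal Y)\ge\|w\|/(2\beta)$. By (4.4) we have $\|u\|\le8\nu\tau\|w\|\le\|w\|/(4\beta)$. Hence $\|v\|\ge\|w\|/(4\beta)$, and

$$\|F'\|=\|q\|/\|v\|\le36\beta\kappa\tau\le1/(2\nu).$$

It follows that $\|K'\|\le2\beta$ and $\|(K')^{-1}\|\le2\nu$. By construction $F'\mathcal T'=\{0\}$, $(F')^*\mathcal Y=\{0\}$, $(F')^*\hat y=q$, and $\hat t\in\mathcal T'$. With (4.3) this gives

$$K'\hat z=K\hat z+(q,0)=b-w'. \tag{4.5}$$

This proves the claim if $w'=0$.

iii. Let $w'\ne0$. We show that $z_2$ satisfies (4.2) for $K'$. Write $z_2=m+(s,0)$ with $m\in\mathcal M$ and $s\perp\mathcal T'$. Since $F'$ vanishes on $\mathcal T'$, the operators $K'$ and $K$ have the same compression to $\mathcal M$. Also $\|m\|\le\|z_2\|\le2\nu(1+\tau)\|w'\|$. By (4.4),

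$$(1-\tau)\|w'\|^2\le\langle K'z_2,w'\rangle=\langle m,Kw'\rangle+\langle(s,0),K'w'\rangle\le\frac{1+\tau}{4}\|w'\|^2+2\beta\|s\|\,\|w'\|.$$

Thus $\|s\|\ge\|w'\|/(4\beta)$.

iv. Since $4\kappa\tau\le1/12$, Lemma 4.1 applies with the bounds $2\beta$ and $2\nu$. It yields $K'[E,F'']\bar z=w'$ and $\|E\|,\|F''\|\le128\beta\kappa\tau$. Because $\hat z\in\mathcal T'\times\mathcal Y'$, we have $K'[E,F'']\hat z=K'\hat z$. Together with (4.5) this proves (3.1). Both $(0,F')$ and $(E,F'')$ satisfy (3.2), and $36+128\le200$. The rank bounds and the count of products follow from the two lemmas. ∎

### 4.4. The stopping condition.

Following [10], we call the rule for terminating the solver a linear solver stopping condition (LSSC).

LSSC 4.5. *Let $\beta_j,\nu_j\ge1$ be bounds for $\|K_j\|$ and $\|K_j^{-1}\|$. In step* 1(b)iii *of Algorithm 3.1, use Algorithm 4.3 with*

$$\tau_j=\frac{\min\{\varepsilon r_j^p,\ 1/\nu_j\}}{200\,\beta_j^2\nu_j}. \tag{4.6}$$

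By Theorem 4.4 this enforces (3.1)–(3.3). For requests of type (R4) the bounds $\beta_j,\nu_j$ must be supplied. For type (R3), (3.7) allows $\beta_j=2\beta_0$ and $\nu_j=2\nu_0$. With $p=2$ and (3.6), the tolerance near a solution is then of order $\chi(x_j)^2$.

To choose $r_j$ we need an estimate of $\chi(x)$ at $x=x_j$. This takes one more inexact solve at each new point. Apply the solver to $G(x)(t,y)=(\nabla f(x),0)$, let $\varrho$ be the residual norm, and set $\hat\chi=\|t\|+\|c(x)\|$. Then $|\hat\chi-\chi(x)|\le\nu_0\varrho$. Stop when

$$\nu_0\varrho\le\hat\chi/2. \tag{4.7}$$

This test holds as soon as $\nu_0\varrho\le\chi(x)/3$, and it implies $\hat\chi/2\le\chi(x)\le3\hat\chi/2$. The largest power of two not exceeding $\min\{\varepsilon\hat\chi/2,\bar r\}$ is then a valid $r_j$. Section 5.1 replaces the test $\chi(x)=0$ by a finite one.

One can also keep the tolerance fixed for the whole run.

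COROLLARY 4.6. *Let $P$ satisfy* (A1)–(A3). *There are $\tau_0,C>0$, depending only on $p$ and the bounds in* (A2) *and* (A3), *with the following property. For each $\tau\in(0,\tau_0]$, any sequence of requests of types* (R1)–(R3) *can be answered using inexact solves of tolerance $\tau$, so that all answers are exact for one problem $\widetilde P$ with*

$$\|\widetilde P-P\|_p\le C\tau,\qquad\sup_\Omega|\tilde\chi-\chi|\le C\tau.$$

*In particular, all null-space projections computed at a point $x$ are values of one orthogonal projection $\widetilde W(x)$, and $\|\widetilde W(x)-W(x)\|\le C\tau$.*

*Proof.* Take $\omega\equiv1$, $r_j=1$, and $\varepsilon=1600\beta_0^2\nu_0\tau$. For small $\tau$, Theorem 3.2 gives (3.7) for each $P_{j-1}$, and (4.6) reduces to $\tau_j=\tau$. The claims follow from (3.5), (3.7), and (3.8). ∎

## 5. Computational cost.

### 5.1. An upper bound.

We count products with $c_x$ and $c_x^*$, and we use the minimal residual method as the solver. After $2m$ steps its relative residual is at most $2((\kappa-1)/(\kappa+1))^m$, as one sees by taking a Chebyshev polynomial in $K^2$.

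Given $tol\in(0,1]$, we stop the whole run if $\hat\chi+\nu_0\varrho\le tol$ occurs during the estimation of $\chi(x)$. This certifies $\chi(x)\le tol$.

For each request $i$, count the distinct points $x_j$ at which a solve with $i\in I_j$ takes place. Let $M$ be the largest of these counts.

THEOREM 5.1. *In the setting of Theorem 3.3, let the method use only requests of types* (R1)–(R3). *Suppose that on every problem in $\mathcal N_\delta$ its exact run stops within $N$ requests at a point with KKT residual at most $tol/2$. Then the inexact run finds a point with $\chi\le tol$, using $O(N)$ values, gradients, and Hessian products, and*

$$O\Big(N\log\frac{2}{\bar r\,tol}+MN\Big) \tag{5.1}$$

*products with $c_x$ and $c_x^*$. The constants depend only on $p$, $\varepsilon$, and the bounds in* (A2) *and* (A3). *One always has $M\le N$. If distinct points at which solves are requested are more than $2\bar r$ apart, then $M\le1$.*

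*Proof.* The first $j$ answers form part of an exact run on $P_j\in\mathcal N_\delta$, so there are at most $N$ requests. The final point either is certified directly or satisfies $\chi\le2\tilde\chi\le tol$.

Consider an estimation of $\chi(x)$. Once $\nu_0\varrho\le tol/3$, either (4.7) holds or $\hat\chi+\nu_0\varrho<3\nu_0\varrho\le tol$. Hence the estimation takes $O(\log(2/tol))$ products. If the run continues, then $3\hat\chi/2>tol$, so $\chi(x)>tol/3$. By (3.6) and (4.6), each inexact solve then takes $O(\log(2/(\bar r\,tol)))$ products.

Each $i\in I_j$ contributes at most ten spanning vectors to $\mathcal T$ and $\mathcal Y$. Their products with $c_x(x_j)$ or $c_x(x_j)^*$ can be reused by all solves at the same point. This accounts for at most $10MN$ products.

Finally, two points counted for the same $i$ both lie within $\bar r$ of $x_i$. This gives the last statement. ∎

Thus, if the solve points are separated by a known power of $tol$, one can choose $\bar r$ so that the total is $O(N\log(2/tol))$. The count (5.1) does not include vector operations or the dense linear algebra on the stored subspaces.

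### 5.2. Lower bounds.

*Remark* 5.2. i. Corollary 4.6 fails for unprocessed solver output. Let $\mathbf e_0,\dots,\mathbf e_k$ be orthonormal, and let $c(x)=\langle\mathbf e_0,x\rangle$. For the right-hand side $(\mathbf e_i,0)$, $i\ge1$, the vector $(\mathbf e_i+\tau\mathbf e_0,-\tau)$ solves the augmented system with relative residual $\tau$. No orthogonal projection maps $\mathbf e_i$ to the longer vector $\mathbf e_i+\tau\mathbf e_0$. Any linear operator that does so for $i=1,\dots,k$ is at distance at least $\tau\sqrt k$ from $W$, as one sees by applying it to $\sum_{i\ge1}\mathbf e_i$.

ii. Statements 1 and 3 of Theorem 3.3 force accuracy of second order. If $x_*$ is a KKT point, they imply $\|\tilde c_x(x)-c_x(x)\|\le\frac\delta2\|x-x_*\|^2$. An exact solution $z$ of the augmented system for $\widetilde P$ therefore has residual at most $\frac\delta2\|x-x_*\|^2\|z\|$ in the system for $P$. This is of order $\chi(x)^2\|z\|$ wherever $\|x-x_*\|=O(\chi(x))$.

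The logarithmic cost of a solve is also forced. Let $\mathcal X=\mathcal C=\ell^2$, let $\Omega$ be the open unit ball, and let $S\mathbf e_i=\mathbf e_{i+1}$ be the shift. For $0<\gamma<1/6$ consider

$$f=0,\qquad c(x)=(I-\tfrac12S)x-\gamma\mathbf e_0. \tag{5.2}$$

Here $\chi(0)=\gamma$, and (A1)–(A3) hold with bounds independent of $\gamma$. Newton's method requests the constraint value at $0$. It then requests the augmented solve whose right-hand side has first block zero and second block equal to the negative of that value.

PROPOSITION 5.3. *Suppose that a procedure answers these two requests exactly for a problem $\widetilde P$ with $\|\widetilde P-P\|_2\le1/4$ and $\frac12\chi\le\tilde\chi\le\frac32\chi$. Suppose that it builds its answer $t$ from $c(0)$ by linear combinations and $m$ products with $c_x$ or $c_x^*$. Then $m\ge\log_2(1/(36\gamma))$.*

*Proof.* We have $\|c_xh\|\ge\|h\|/2$, and hence $\|\tilde c_x(x)h\|\ge\|h\|/4$. Both null spaces are therefore trivial, so $\chi=\|c\|$ and $\tilde\chi=\|\tilde c\|$. From $\tilde c_x(0)t=-\tilde c(0)$ we get $\|t\|\le6\gamma$. Taylor's theorem gives

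$$\chi(t)\le2\|\tilde c(t)\|\le\tfrac14\|t\|^2\le9\gamma^2.$$

On the other hand, $t\in\operatorname{span}\{\mathbf e_0,\dots,\mathbf e_m\}$, while the zero of $c$ is $x_*=\gamma\sum_i2^{-i}\mathbf e_i$. Thus $\chi(t)\ge\frac12\|t-x_*\|\ge\gamma2^{-m-2}$. Comparing the two bounds proves the claim. ∎

## 6. Conclusion.

For smooth equality constrained problems with bounded data and a uniformly surjective Jacobian, inexact linear system solves can be handled once for all deterministic methods built from the requests (R1)–(R4). Algorithm 3.1 makes the inexact run an exact run on one nearby problem with the same solutions. The error does not accumulate, because overlapping perturbations of equal radius act on orthogonal subspaces.

Three questions remain open. The first is whether the term $MN$ in (5.1) can be removed without a separation assumption. The second is whether the bounds that enter $\varepsilon_0$ and (4.6) can be replaced by quantities observed during the run. The third is how the construction behaves in floating-point arithmetic, which we have not tested.

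## Appendix A. Proof of the backward error theorem.

*Proof of Theorem* 3.2. For a solve request $j$, write $a_j=f_j-f_{j-1}$ and $d_j=c_j-c_{j-1}$. For every $j$, write $g_j=P_j-P$. These maps are infinitely differentiable. Below, $C$ denotes constants that depend only on $p$ and $\varphi$. In any Hilbert space, the chain rule gives

$$\|D^m\phi_j(x)\|\le Cr_j^{-m},\qquad0\le m\le p+1. \tag{A.1}$$

i. *The first $j$ answers are exact for $P_j$.* We use induction on $j$. Only solve requests need attention.

Near $x_j$ we have $\phi_j=1$, so $a_j$ is quadratic and $d_j$ is affine there. The operator of request $j$ for $P_j$ is therefore $K_j[E_j,F_j]$. For type (R3) this uses $E_j=0$. By (3.1), answer $j$ is exact for $P_j$.

Let $i<j$. If $i\notin I_j$, then $a_j$ and $d_j$ vanish near $x_i$. If $i\in I_j$, then $E_j(x_i-x_j)=0$ and $F_j(x_i-x_j)=0$ by (3.2). The product rule gives, at $x_i$,

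$$a_j=0,\qquad\nabla a_j=0,\qquad\nabla^2a_j=\phi_j(x_i)E_j,\qquad d_j=0,\qquad Dd_j=\phi_j(x_i)F_j.$$

Moreover, $\langle\lambda,d_j(\cdot)\rangle$ vanishes identically for $\lambda\in\mathcal Y_i$. Hence the update changes none of

$$f(x_i),\quad\nabla f(x_i),\quad c(x_i),\quad c_x(x_i)v,\quad c_x(x_i)^*\lambda,\quad\nabla_{xx}\mathcal L(x_i,\lambda)v\qquad(v\in\mathcal T_i,\ \lambda\in\mathcal Y_i).$$

The equations that define answer $i$ involve the problem only through these quantities. So answer $i$ remains exact.

ii. *Few radii occur at a point.* Fix $x\in\Omega$. Call a solve request $l$ *active* if $\|x-x_l\|\le r_l/2$. The terms $a_l$ and $d_l$ of an inactive request vanish near $x$. For an active request, (3.4) gives $|\omega(x)-\omega(x_l)|\le\omega(x_l)/2$. Therefore

$$\omega(x)/12\le r_l\le2\omega(x). \tag{A.2}$$

Since the radii are powers of two, at most five values occur. If $\omega(x)=0$, no request is active.

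iii. *Active terms of equal radius do not accumulate.* Let $J$ be the set of active requests $l\le j$ with $r_l=r$. Assume that it is nonempty, and let $k=\min J$. For $i<l$ in $J$ we have $\|x_i-x_l\|\le r$, so $i\in I_l$. Steps 1(b)ii and 1(b)v of Algorithm 3.1, together with (3.2), give

$$F_lF_i^*=0,\qquad F_l^*F_i=0,\qquad E_lE_i=0, \tag{A.3}$$

and, for all $l\in J$,

$$F_l(x_k-x_l)=0,\qquad E_l(x_k-x_l)=0. \tag{A.4}$$

By (A.3), the ranges of the $F_l$ are mutually orthogonal, and so are the ranges $\mathcal R_l$ of the $F_l^*$. For scalars $\alpha_l$ and any vector $h$,

$$\Big\|\sum_{l\in J}\alpha_lF_lh\Big\|^2=\sum_{l\in J}\alpha_l^2\|F_l\Pi_{\mathcal R_l}h\|^2\le\big(\varepsilon r^p\max_l|\alpha_l|\big)^2\|h\|^2. \tag{A.5}$$

The same estimate holds for the $E_l$. Define

$$\mathbf F(x')=\sum_{l\in J}\phi_l(x')F_l,\qquad\mathbf E(x')=\sum_{l\in J}\phi_l(x')E_l.$$

Apply (A.5) with $\alpha_l=D^m\phi_l(x)[h_1,\dots,h_m]$ for unit vectors $h_1,\dots,h_m$, and use (A.1). This gives

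$$\|D^m\mathbf F(x)\|,\ \|D^m\mathbf E(x)\|\le C\varepsilon r^{p-m}.$$

By (A.4), all terms can be centered at $x_k$. That is, for every $x'$,

$$\sum_{l\in J}d_l(x')=\mathbf F(x')(x'-x_k),\qquad\sum_{l\in J}a_l(x')=\tfrac12\langle\mathbf E(x')(x'-x_k),x'-x_k\rangle.$$

We have $\|x-x_k\|\le r/2$ and $r\le1$. By the product rule, the $m$th derivatives of both sums at $x$ are bounded by $C\varepsilon r^{p+1-m}$. Adding over the radii allowed by (A.2) yields

$$\|D^mg_j(x)\|\le C_p\,\varepsilon\,\omega(x)^{p+1-m},\qquad0\le m\le p+1, \tag{A.6}$$

with the convention $0^0=1$. Since $\Omega$ is convex and $\omega\le1$, this proves the theorem for finite sequences.

iv. *Infinite sequences.* Fix $x$ and an active radius $r$, and let $k$ be the first active request with this radius. The vectors $\phi_l(x)F_l(x-x_k)$ belonging to this radius are mutually orthogonal, and their partial sums are bounded by (A.5). Their series therefore converges. The same holds with $E_l$ in place of $F_l$. Only finitely many radii occur, so $g_j(x)$ converges to a limit $g(x)$.

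For $0\le m\le p-1$ and $x,x+h\in\Omega$, Taylor's theorem and (A.6) give

$$\|D^mg_j(x+h)-D^mg_j(x)-D^{m+1}g_j(x)[h]\|\le\tfrac12C_p\varepsilon\|h\|^2. \tag{A.7}$$

Suppose that $D^mg_j(x)[h_1,\dots,h_m]$ converges for all arguments, as we have shown for $m=0$. By (A.7), the derivative $D^{m+1}g_j(x)[h,h_1,\dots,h_m]$ is approximated by difference quotients of $D^mg_j$, uniformly in $j$. It is therefore a Cauchy sequence.

Inequality (A.7) passes to the limit. It shows that the limit of order $m+1$ is the Fréchet derivative of the limit of order $m$. By induction, $g$ is $p$ times differentiable, and the derivatives of $g_j$ through order $p$ converge to those of $g$ on every fixed set of arguments. The bounds (A.6) for $m\le p$ pass to the limit, and so does the Lipschitz bound $C_p\varepsilon$ for $D^pg_j$. This proves (3.5) for $\widetilde P=P+g$.

Finally, fix a request $i$. By part i its answer is exact for every $P_j$ with $j\ge i$. Take the inner product of each defining equation with an arbitrary vector. The resulting scalar identities involve derivatives of $g_j$ of order at most two, evaluated on fixed arguments. They persist as $j\to\infty$, so answer $i$ is exact for $\widetilde P$. ∎
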